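# Second-Order Efficient Estimation of Average Treatment Effects with Proxies: The Exact Cost of Learning the Optimal Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a parametric outcome bridge function, proximal causal inference becomes a conditional moment problem. The generalized method of moments (GMM) with a growing number of moments then attains the efficiency bound $V$ for the average treatment effect. This first-order statement does not say how closely $V$ can be approached, or whether selecting moments is a good way to approach it. We determine the next term of the minimax risk. Suppose that the optimal instrument for the treatment effect has Sobolev smoothness $\beta>0$ in $D$ continuous variables. Over all estimators, the local minimax value of $N\times\mathrm{MSE}-V$ is asymptotic to $C^*N^{-2\beta/(2\beta+D)}$, with an explicit constant $C^*$. A single data-driven estimator attains this constant for every $\beta$. When the proxy is endogenous, two-step GMM with any admissible deterministic number of moments has excess risk at least of order $N^{-2\beta/(2\beta+2D)}$, as if the dimension had doubled. The results hold for any smooth scalar conditional moment restriction with bounded variables. They therefore supply the second-order term of the bounds of Chamberlain and of Brown and Newey.

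## 1. Introduction

Proximal causal inference identifies the average treatment effect (ATE) from two proxies of a hidden confounder, through a bridge function that solves an integral equation (Miao, Geng and Tchetgen Tchetgen, 2018). Efficiency bounds for an unrestricted bridge are given by Cui et al. (2024) and Chen and Xie (2025). Ai and Shan (2025) treat a parametric bridge. They replace the integral equation by $K$ moments and estimate the bridge jointly with the ATE. As $K$ grows, their estimator attains the bound of Chamberlain (1987), Brown and Newey (1998) and Ai and Chen (2012).

All slowly growing sequences $K$ give the same limit law, although the choice matters in finite samples. Ai and Shan therefore select $K$ with the approximate mean squared error of Donald, Imbens and Newey (2009). Such a criterion compares members of one family of estimators. It cannot show how much of the remaining error is unavoidable. That requires a lower bound for all estimators, at the order at which $K$ matters.

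This paper provides such a bound and shows that it is exact. We prove the following.

1. No estimator has worst-case excess risk asymptotically below an explicit quantity $R_N=C^*N^{-2\beta/(2\beta+D)}$.
2. One estimator attains $R_N$, including the constant, without knowing the smoothness, the Sobolev radius or the data distribution. Only one scalar function needs smoothness $\beta$.
3. Under endogeneity, two-step GMM misses $R_N$ by a power of $N$, even if $K$ is chosen with knowledge of the smoothness class.

Three lines of work are close to ours.

The first derives higher-order approximations for particular procedures. Examples are Linton (1996) for weighted least squares, and Donald and Newey (2001), Donald, Imbens and Newey (2009), Kuersteiner and Okui (2010) and Carrasco (2012) for selecting or regularizing instruments. Mikusheva and Sun (2023) survey the removal of many-instrument bias by sample splitting.

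The second concerns other notions of higher-order optimality. Newey and Smith (2004) show that bias-corrected empirical likelihood is higher-order efficient for a fixed number of moments. Escanciano and Terschuur (2026) study the variance cost of imposing second-order orthogonality.

The third, which is the closest, is second-order minimax theory. Golubev and Härdle (2000, 2002) treat partially linear regression. Dalalyan, Golubev and Tsybakov (2006), Dalalyan (2007) and Castillo (2007) treat the shift or period of a signal in Gaussian noise. The idea that the second-order term is a nonparametric risk with a constant of the type found by Pinsker (1980) comes from this literature. To our knowledge, no such result was available for conditional moment restrictions, where the likelihood is unspecified and both heteroskedasticity and endogeneity have unknown form.

Our proofs also use blockwise shrinkage (Efromovich and Pinsker, 1984), the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and universal least favorable paths (van der Laan and Gruber, 2016).

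Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the appendices.

## 2. Basic framework

We observe $N$ independent copies of $O=(S,Y,W)$, where $S=(A,Z,X)$. Here $A$ is a binary treatment, $Y$ is the outcome, $X$ contains covariates, and $Z$ and $W$ are the treatment and outcome proxies. For a bridge function $h(W,A,X;\gamma)$, put

$$
\rho(\gamma)=Y-h(W,A,X;\gamma),\qquad \Delta(\gamma)=h(W,1,X;\gamma)-h(W,0,X;\gamma),\qquad b(\gamma)=\nabla_\gamma h .
$$

Under the identifying conditions in Assumption 1 of Ai and Shan (2025), a correctly specified bridge and the ATE $\tau$ satisfy

$$
E\{\rho(\gamma)\mid S\}=0,\qquad \tau=E\Delta(\gamma). \tag{1}
$$

As in their efficiency analysis, the model $\mathcal M$ consists of the observed-data laws that satisfy (1) for some $\gamma$. We omit the argument $\gamma$ at the true value. The proofs do not use the particular form of $\rho$ and $\Delta$.

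Let $d=E(b\mid S)$, $\sigma^2=E(\rho^2\mid S)$, $r=E\{\rho(\Delta-\tau)\mid S\}$ and $I=E(dd^\top/\sigma^2)$. Define

$$
\kappa=I^{-1}E\Big(\nabla_\gamma\Delta+\frac{rd}{\sigma^2}\Big),\qquad
t=\frac{\kappa^\top d-r}{\sigma^2},\qquad
\psi=\Delta-\tau+t\rho . \tag{2}
$$

Then $\psi$ is the efficient influence function of Ai and Shan, and $V=E\psi^2$ is the efficiency bound. We call $t(S)$ the optimal instrument for $\tau$. The definitions give

$$
E(\rho\psi\mid S)=\kappa^\top d,\qquad E(tb)=E\nabla_\gamma\Delta . \tag{3}
$$

The first identity is the conditional moment equation from which $t$ has to be learned. Its residual is $\kappa^\top b-\rho\psi$. The part of this residual that is correlated with $\rho$ can be removed, because the conditional mean of $\rho$ is known. Accordingly, set

$$
\lambda=\frac{E\{(\kappa^\top b-\rho\psi)\rho\mid S\}}{\sigma^2},\qquad
\xi=\kappa^\top b-\rho\psi-\lambda\rho,\qquad \omega^2=E(\xi^2\mid S). \tag{4}
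$$

Thus $E(\xi\mid S)=E(\xi\rho\mid S)=0$. With $f$ the density of $S$, put

$$
w=f\sigma^2,\qquad v=\frac{\omega^2}{f\sigma^4}. \tag{5}
$$

These will be the loss weight and the noise level for learning $t$.

Let $S$ take values in $\mathcal S=\{0,1\}\times[0,1]^D$, and let $ds$ be counting measure times Lebesgue measure. Write $y$ for a value of the pair $(Y,W)$. Laws have densities $p(s,y)$ with respect to $ds\times\mu(dy)$, where $\mu$ is any finite measure. We work near a law $P_0\in\mathcal M$, whose features carry the subscript $0$.

**Assumption 1.**

(i) $Y$ is bounded, and $\gamma_0$ is interior to a compact parameter set.

(ii) The functions $p_0$ and $h$ are bounded, as is each of their partial derivatives, of any order, in $\gamma$ and the continuous coordinates of $s$.

(iii) The functions $f_0$, $\sigma_0^2$ and $\omega_0^2$ are positive on $\mathcal S$.

(iv) For a known bounded instrument $m(S)$ of the same dimension as $\gamma$, the only zero of $E_0\{m\rho(\gamma)\}$ is $\gamma_0$, and $E_0(mb^\top)$ is nonsingular.

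Part (iv) supplies an ordinary, possibly inefficient, initial estimator. Part (ii) makes the center $P_0$ smooth, but the laws around it may be rough.

To define these laws, embed $[0,1]^D$ in the torus $\mathbb T=[-\pi,\pi)^D$. Let $\varphi_k(x)=(2\pi)^{-D/2}e^{ik\cdot x}$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. The squared Sobolev norm of $G=\sum_kG_k\varphi_k$ is $\sum_k\langle k\rangle^{2\beta}|G_k|^2$. For $g$ on $\mathcal S$, let $\|g\|_\beta^2$ be the smallest squared norm of an extension to $\mathbb T$, summed over the two treatment arms.

Fix $\beta>0$, $Q>0$ and an arbitrarily small Hölder exponent $0<\alpha<\min(\beta,1)$. For sufficiently small $\delta>0$, define

$$
\mathcal P_\delta=\Big\{P\in\mathcal M:\ \sup_y\|p(\cdot,y)-p_0(\cdot,y)\|_{C^\alpha}\le\delta,\quad \|t_P-t_0\|_\beta^2\le Q\Big\}.
$$

We measure an estimator by its excess risk, or regret,

$$
\operatorname{Reg}_N(\hat\tau,P)=N\,E_P(\hat\tau-\tau_P)^2-V_P .
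$$

This uses the exact mean squared error.

## 3. Estimation

The estimator shrinks a large set of localized moments. It depends on one integer $L\ge2$, and on none of $P_0,\alpha,\beta,Q,\delta$. We write $\mathbb P_n$ for a mean over $n$ observations. The *pilot* on a sample is a minimizer of $|\mathbb P_n m\rho(\gamma)|$.

**Localized moments.** Choose finitely many smooth windows $\chi_j$ on $\mathcal S$, each supported on one arm, with $\sum_j\chi_j^2=1$. Each arm has one boundary window, supported within $1/L$ of the boundary of the cube. The other windows are interior: their supports lie in the open cube and have diameter at most $1/L$.

For an interior window, let $\mathcal E_j$ extend a function to $\mathbb T$ by zero. For a boundary window, let $\mathcal E_j$ be Stein's extension operator, described in Appendix A. Define $e_{jk}$ by requiring that $\int g\,e_{jk}\,ds$ be the $k$th Fourier coefficient of $\mathcal E_j(\chi_jg)$. These coefficients recover $g$ through

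$$
\mathcal R(x)=\operatorname{Re}\sum_j\chi_j\sum_kx_{jk}\varphi_k .
$$

For each $j$, group the frequencies $|k|\le N^{1/D}$ into the shells $(1+1/L)^{i}\le\langle k\rangle<(1+1/L)^{i+1}$. A *block* $B$ is one nonempty shell for one window, and $e_B$ is the vector of its functions. Coefficients outside all blocks are estimated by zero. Complex vectors are treated as real Euclidean vectors.

**Learning the instrument.** From a training sample, set aside $2\lceil\log N\rceil+1$ disjoint batches of size $\lceil N/\log^2N\rceil$.

On the first batch compute the pilot $\tilde\gamma$. Evaluate (2), (4) and (5) at $\tilde\gamma$, using batch means and histograms on cubes of side about $N^{-1/(2D+2)}$. This gives $\tilde\tau,\tilde d,\tilde\sigma^2,\tilde I,\tilde\lambda,\tilde w,\tilde v$, which stay fixed. It also gives starting values for $\tilde\kappa$ and $\tilde t$. Put $\tilde v_j=(2\pi)^{-D}\int\chi_j^2\tilde v$ for interior windows and $\tilde v_j=1/L$ for boundary windows.

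For the current $(\tilde\kappa,\tilde t)$, let

$$
\tilde\xi=\tilde\kappa^\top b(\tilde\gamma)-\rho(\tilde\gamma)\{\Delta(\tilde\gamma)-\tilde\tau+\tilde t\rho(\tilde\gamma)+\tilde\lambda\}.
$$

Each of the following updates uses $n$ fresh observations.

- The *$\kappa$-step* replaces $\tilde\kappa$ by
$$
\tilde\kappa+\tilde I^{-1}\mathbb P_n\{\nabla_\gamma\Delta(\tilde\gamma)-\tilde t\,b(\tilde\gamma)-\tilde d\,\tilde\xi/\tilde\sigma^2\}.
$$

- The *$t$-step* forms, for each block $B$ of window $j$,
$$
U_{iB}=\int\tilde t\,e_B\,ds+\frac{\tilde\xi_i\,e_B(S_i)}{\tilde w(S_i)},\qquad
\hat E_B=\Big[\frac1{n(n-1)}\sum_{i\ne i'}\langle U_{iB},U_{i'B}\rangle\Big]_+,\qquad
\tilde\nu_B=\frac{\tilde v_j|B|}{n}.
$$
With $\bar U_B$ the mean of the $U_{iB}$, it replaces $\tilde t$ by
$$
\mathcal R\Big\{\Big(\frac{\hat E_B}{\hat E_B+\tilde\nu_B}\,\bar U_B\Big)_B\Big\}.
$$

Alternate the two steps on the remaining batches, starting with a $\kappa$-step. After each update, clip the result pointwise to within $1/\log N$ of its starting value. Finally, perform one unclipped $t$-step on all unused training observations, and call its output $\hat t$. If any operation is undefined, set $\hat t=0$.

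**Estimating the ATE.** Split the data into $L$ folds of nearly equal sizes $n_l$. Learn $\hat t_l$ outside fold $l$, and compute the pilot $\check\gamma_l$ *inside* fold $l$. With $\mathbb P_l$ the mean over that fold, define

$$
\hat\tau_L=\sum_{l=1}^L\frac{n_l}{N}\,\mathbb P_l\{\Delta(\check\gamma_l)+\hat t_l(S)\rho(\check\gamma_l)\}, \tag{6}
$$

clipped to $[-N,N]$.

**Remark 1.** Two features of (6) matter only at second order. Computing $\check\gamma_l$ inside the fold makes the leading error from learning $t$ exactly uncorrelated with $\mathbb P_N\psi$. The term $\tilde\lambda$ removes the leading covariance between the learning errors of different folds.

## 4. Large-sample properties

Let $\mathrm{vol}_D$ be the volume of the unit ball in $\mathbb R^D$. Define

$$
H=\frac{\mathrm{vol}_D}{(2\pi)^D}\int_{\mathcal S}\frac{\omega_0^2}{\sigma_0^2}\,(f_0\sigma_0^2)^{D/(2\beta)}\,ds
$$

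and

$$
R_N=\Big\{\frac{(2\beta+D)Q}{D}\Big\}^{\frac D{2\beta+D}}
\Big\{\frac{\beta H}{(\beta+D)N}\Big\}^{\frac{2\beta}{2\beta+D}} .
$$

**Theorem 1 (second-order efficiency bound).** Under Assumption 1,

$$
\liminf_{N\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal P_\delta}\frac{\operatorname{Reg}_N(\hat\tau,P)}{R_N}\ge1,
$$

where the infimum is over all estimators.

The competing estimators may be biased or irregular, and they may know $P_0$, $\beta$ and $Q$. The next result shows that this knowledge is not needed.

**Theorem 2 (adaptive attainment).** Under Assumption 1, there is a constant $C_0$, free of $L$ and $\delta$, such that

$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_\delta}\frac{\operatorname{Reg}_N(\hat\tau_L,P)}{R_N}\le1+C_0\big(\delta+L^{-2\beta/(2\beta+D)}\big).
$$

Moreover, there is a sequence $L_N\to\infty$, not depending on $(P_0,\alpha,\beta,Q)$, for which

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal P_\delta}\frac{\operatorname{Reg}_N(\hat\tau_{L_N},P)}{R_N}=1 .
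$$

Thus not knowing the optimal instrument costs about $NR_N/V$ observations in the worst case. This is of order $N^{D/(2\beta+D)}$, which is also the effective number of moments at the least favorable laws. For $\beta<D/2$ it is much larger than $\sqrt N$, and so lies outside the range covered by Ai and Shan.

**Remark 2.** Only the smoothness of $t$ enters the rate. The functions $d$, $\sigma^2$, $r$ and $f$ may be much rougher. A selection criterion that adds the risks of all coordinates of $\gamma$ addresses the different problem of learning the whole vector $d/\sigma^2$.

We now turn to two-step GMM. Let $u_K(S)$ be a vector of $K$ basis functions, and put $\bar g(\gamma)=\mathbb P_Nu_K\rho(\gamma)$. Let $(\check\gamma,\check\tau)$ be any initial estimator that is $\sqrt N$-consistent uniformly on $\mathcal P_\delta$. Set

$$
\hat{\mathsf A}=\mathbb P_N\rho(\check\gamma)^2u_Ku_K^\top,\qquad
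\hat{\mathsf r}=\mathbb P_Nu_K\rho(\check\gamma)\{\Delta(\check\gamma)-\check\tau\}.
$$

Profiling $\tau$ out of the joint criterion of Ai and Shan gives

$$
\hat\gamma_K=\arg\min_\gamma\bar g(\gamma)^\top\hat{\mathsf A}^{-1}\bar g(\gamma),\qquad
\hat\tau_K^{\rm GMM}=\mathbb P_N\Delta(\hat\gamma_K)-\hat{\mathsf r}^\top\hat{\mathsf A}^{-1}\bar g(\hat\gamma_K).
$$

**Assumption 2.**

(i) $\int u_Ku_K^\top ds$ is the identity, $\sup_s|u_K(s)|^2=O(K)$, and the distance from any fixed function in $L^2(\mathcal S)$ to the span of $u_K$ tends to zero.

(ii) $K=K_N$ is deterministic, $K\to\infty$ and $K^2/N\to0$.

(iii) $\lambda_0$ is positive throughout $\mathcal S$, or negative throughout $\mathcal S$.

Part (i) holds for orthonormalized splines on regular grids. For such bases, the growth condition in (ii) is that of Ai and Shan. Part (iii) expresses endogeneity, as Remark 3 illustrates.

**Theorem 3 (GMM misses the optimal rate).** Under Assumptions 1 and 2,

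$$
\liminf_{N\to\infty}N^{\beta/(\beta+D)}\sup_{P\in\mathcal P_\delta}\operatorname{Reg}_N(\hat\tau_K^{\rm GMM},P)>0 .
$$

The bias of order $K/N$ behind this result is familiar from Newey and Smith (2004) and Donald, Imbens and Newey (2009). Theorem 3 turns it into a bound on exact risk, and Theorem 2 shows that the loss is avoidable.

**Remark 3.** Take the bridge $h=\gamma_1+\gamma_WW+\tau A+\gamma_X^\top X$ used in the simulations of Ai and Shan. Suppose that $W=E(W\mid S)+a(S)\rho+\varepsilon$. Suppose also that, given $S$, the residual $\rho$ is symmetric and independent of $\varepsilon$. With $\kappa_W$ the coordinate of $\kappa$ belonging to $W$,

$$
\lambda=\kappa_Wa(S),\qquad \omega^2=\kappa_W^2\operatorname{var}(\varepsilon\mid S)+t^2\operatorname{var}(\rho^2\mid S).
$$

The two terms of $\omega^2$ are the costs of learning the proxy regression and the heteroskedasticity. The endogeneity coefficient $a(S)$ drives the bias of GMM, but it does not appear in the optimal constant.

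## 5. Discussion

Theorems 1 and 2 identify the best attainable trade-off between using more moments and estimating their weights. The excess risk for the ATE is the Pinsker risk for one function $t$, with loss weight $w$ and noise level $v/N$. Taking $\Delta(\gamma)$ to be a coordinate of $\gamma$ gives the corresponding refinement of Chamberlain's bound.

The results assume a correctly specified bridge, a scalar residual and bounded variables. Theorem 3 concerns deterministic $K$. Data-driven choices of $K$ are subject to Theorem 1, but we have not proved the stronger lower bound for them. Finally, the batches in Section 3 were chosen to make an exact risk calculation possible, and we make no claim about the performance of this implementation in small samples.

## Appendix A. Preliminaries

Constants $C,c>0$ may depend on all quantities held fixed as $N\to\infty$. The constant $C_0$ does not depend on $L$ or $\delta$. Bounds are uniform over $\mathcal P_\delta$. We write $\|\cdot\|$ for the $L^2(ds)$ norm or the operator norm. An event is *overwhelming* if its complement has probability smaller than every power of $1/N$.

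**Two cited results.** Stein (1970, Chapter VI) constructs one linear extension operator from a Lipschitz domain that is bounded on all spaces $W^{j,q}$, for $j=0,1,\dots$ and $1\le q\le\infty$. We multiply it by a fixed cutoff to obtain a function on $\mathbb T$. By interpolation it is bounded for every $\|\cdot\|_\beta$. Boundedness on $L^1$ and $L^2$ gives

$$
|e_{jk}|\le C_0|\chi_j|,\qquad \sum_{j,k}\Big|\int ge_{jk}\Big|^2\le C\|g\|^2 . \tag{7}
$$

We also use Talagrand's (1996) inequality. A convex $\Lambda$-Lipschitz function of independent, uniformly bounded variables exceeds its mean by $x$ with probability at most $C\exp(-cx^2/\Lambda^2)$.

**The pilot.** Put $m_*=\{E(mb^\top)\}^{-1}m$. For a sample of size $N/\log^2N\le n\le N$, Hoeffding's inequality, Assumption 1(iv) and Taylor's formula give, with overwhelming probability,

$$
|\check\gamma-\gamma|\le \frac{C\log N}{\sqrt n},\qquad
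|\check\gamma-\gamma-\mathbb P_nm_*\rho|\le \frac{C\log^2N}{n}. \tag{8}
$$

**Pinsker's integrals.** Put

$$
c_1=\frac{\beta}{\beta+D},\qquad c_2=\frac{2\beta^2}{(\beta+D)(2\beta+D)},\qquad
\ell(s,x)=\Big(1-\frac{|x|^\beta}{\sqrt{w_0(s)}}\Big)_+ .
$$

Polar coordinates give

$$
(2\pi)^{-D}\iint w_0v_0\,\ell^{\,i}\,dx\,ds=c_iH,\qquad i=1,2. \tag{9}
$$

Define $\Omega_N$ by the first equation below. The second then follows by substitution:

$$
Q\,\Omega_N^{-2\beta}=(c_1-c_2)H\Omega_N^D/N,\qquad R_N=c_1H\Omega_N^D/N. \tag{10}
$$

In particular, $NR_N$ grows like a positive power of $N$.

**A scaled norm.** Fix an integer $j_0>\beta+1$. For $\Omega\ge1$, let

$$
[g]_\Omega=\sum_{j\le j_0}\Omega^{-j}\sup_{s,y}|\nabla_s^jg(s,y)| .
$$

Uniformly in $\Omega$, we have $[gg']_\Omega\le C[g]_\Omega[g']_\Omega$. For functions of $s$, interpolation gives

$$
\|g\|_\beta\le C\Omega^\beta[g]_\Omega,\qquad \|g\|_{C^\alpha}\le C\Omega^\alpha[g]_\Omega . \tag{11}
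$$

## Appendix B. Intermediate lemmas

The first lemma perturbs the instrument and then follows the efficient score exactly. Put $\eta=\xi_0\sigma_0^2/\omega_0^2$.

**Lemma 1.** Let $z\in\mathbb R$, let $\theta$ be a function on $\mathcal S$, and put $\epsilon=|z|+[\theta]_\Omega$. If $\epsilon$ is below a constant free of $\Omega$, there are laws $P_{z,\theta}\in\mathcal M$, depending smoothly on $(z,\theta)$, with the following properties.

(a) $\partial_z\log p=\psi$ and $\partial_z\tau=V$, all evaluated at $P_{z,\theta}$.

(b) For a vector $x_\theta=O([\theta]_\Omega)$,
$$
[\,t_{z,\theta}-t_{z,0}-\theta-x_\theta^\top d_0/\sigma_0^2\,]_\Omega\le C\epsilon[\theta]_\Omega .
$$

(c) If $z\to0$, $\Omega\to\infty$ and $[\theta]_\Omega=O(\Omega^{-\beta})$, then
$$
\sup_y\|p_{z,\theta}-p_0\|_{C^\alpha}\to0,\qquad \|t_{z,\theta}-t_0-\theta\|_\beta\to0 .
$$

(d) Derivatives with respect to $\theta$ in a direction $g$ satisfy $|\partial_g\gamma|\le C\|g\|_{L^1}$ and
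$$
|\partial_g\log p-g\eta|\le C\epsilon(|g|+\|g\|_{L^1}),\qquad
|\partial_g\psi-g\rho|\le C(\epsilon|g|+\|g\|_{L^1}).
$$

*Proof.* Start from $p_{0,\theta}=(1+\theta\eta)p_0$. Since $E_0(\eta\mid S)=E_0(\eta\rho\mid S)=0$, this is a density in $\mathcal M$ with parameter $\gamma_0$.

For arbitrary $(p,\gamma)$ near $(p_0,\gamma_0)$, define $\tau,\kappa,t,\psi$ by the formulas of Section 2. Use $Eg=\int gp$ and $E(g\mid S)=\int gp\,d\mu/\int p\,d\mu$. These formulas involve only smooth functions of $\gamma$, products, integrals, and inverses of elements close to $f_0$, $\sigma_0^2$ and $I_0$. They therefore define smooth maps for the norm $[\cdot]_\Omega$. The neighborhood and the derivative bounds are free of $\Omega$. Hence the differential equation

$$
\partial_zp=p\psi,\qquad\partial_z\gamma=\kappa
$$

has a solution on a fixed interval. Its first two derivatives in $(z,\theta)$ are uniformly bounded.

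The first identity in (3) holds by definition for every $(p,\gamma)$. Thus $\partial_z\int\rho p\,d\mu=0$, and the moment restriction is preserved. Next, $\partial_z\int p=\tau(1-\int p)$, so the total mass remains one. Nonnegativity follows from $p_{z,\theta}=p_{0,\theta}\exp\int_0^z\psi$. By (3),

$$
\partial_z\tau=E\{(\Delta-\tau)\psi\}+\kappa^\top E\nabla_\gamma\Delta=E\{(\Delta-\tau)\psi\}+E(t\rho\psi)=V .
$$

This proves (a).

At $z=0$ we have $E_{0,\theta}(\kappa_0^\top b-\rho\psi_0\mid S)=\theta\sigma_0^2$. Consequently,

$$
\sigma_{0,\theta}^2(t_{0,\theta}-t_0)=\theta\sigma_0^2+(\kappa_{0,\theta}-\kappa_0)^\top d_{0,\theta}. \tag{12}
$$

This gives (b) at $z=0$, with $x_\theta=\kappa_{0,\theta}-\kappa_0$. The bound on the mixed derivative in $(z,\theta)$ extends it to other $z$.

Part (c) follows from (b), (11), $\alpha<\beta$, and the bounds

$$
[p_{z,\theta}-p_{z,0}]_\Omega\le C[\theta]_\Omega,\qquad [p_{z,0}-p_0]_1+[t_{z,0}-t_0]_1\le C|z|.
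$$

For (d), consider a variation $(\dot p,\dot\gamma)$ and put $a(s)=\sup_y|\dot p(s,y)|$. The resulting variations of $\tau$ and $\kappa$ are at most $C(\int a+|\dot\gamma|)$. The variation of $\psi$ at $s$ is at most $C\{a(s)+\int a+|\dot\gamma|\}$. Moving the base point by $O(\epsilon)$ changes these variations by at most $C\epsilon$ times the same bounds.

Apply Gronwall's inequality to the linearized equation, first for $\int a+|\dot\gamma|$ and then pointwise. This yields

$$
|\partial_g\gamma|\le C|z|\,\|g\|_{L^1},\qquad |\partial_gp-g\eta p_0|\le C|z|(|g|+\|g\|_{L^1}).
$$

At $(z,\theta)=(0,0)$, (12) gives $\partial_g\psi=g\rho+O(\|g\|_{L^1})$. The stated bound on $\partial_g\psi$ follows. The bound on the score follows from $\partial_g\log p=g\eta/(1+\theta\eta)+\int_0^z\partial_g\psi$. ∎

From now on, give $z$ a smooth density $\pi_0$ supported in $|z|\le1/\log N$, with Fisher information $J_0=O(\log^2N)$. Let $\theta$ be fixed, or random and independent of $z$. Write $\mathbb E$ for expectation over the parameters and the data.

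**Lemma 2.** For a bounded estimator $\hat\tau$, put

$$
\mathsf Z=\hat\tau-\tau-\mathbb P_N\psi-N^{-1}(\pi_0'/\pi_0)(z).
$$

Then $\mathbb E\operatorname{Reg}_N(\hat\tau,P_{z,\theta})=N\,\mathbb E\mathsf Z^2-J_0/N$.

*Proof.* By Lemma 1(a), the $z$-score of the joint density is $\mathsf S=N\mathbb P_N\psi+\pi_0'/\pi_0$. Integration by parts gives $\mathbb E(\hat\tau-\tau)\mathsf S=\mathbb EV$. Also $\mathbb E\mathsf S^2=N\,\mathbb EV+J_0$. Now expand $\mathsf Z^2=(\hat\tau-\tau-\mathsf S/N)^2$. ∎

We next describe an ideal version of a $t$-step on $n$ observations. Define $v_j$ and $\nu_B$ like $\tilde v_j$ and $\tilde\nu_B$, with $v$ in place of $\tilde v$. Put

$$
\vartheta_B=\int te_B,\qquad E_B=|\vartheta_B|^2,\qquad \ell_B=\frac{E_B}{E_B+\nu_B},\qquad
U_B^\circ=\vartheta_B+\mathbb P_n\frac{\xi e_B}{w},
$$

and let $t^\circ=\mathcal R\{(\ell_BU_B^\circ)_B\}$.

**Lemma 3.** For $n\le N$,

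$$
\sum_B\ell_B\nu_B+E\|t^\circ-t\|^2\le C(N/n)R_N . \tag{13}
$$

If $n/N\to1-1/L$, then

$$
E\int w(t^\circ-t)^2\le\{1+C_0(\delta+L^{-2\beta/(2\beta+D)})+o(1)\}R_N, \tag{14}
$$

$$
E\Big|\int(t^\circ-t)\,f d\,ds\Big|^2=o(R_N). \tag{15}
$$

*Proof.* We first show that localization does not increase the high-frequency energy:

$$
\sum_{j\ \rm interior}\ \sum_{|k|>\log N}\langle k\rangle^{2\beta}|\vartheta_{jk}|^2\le Q+o(1). \tag{16}
$$

Split a minimal extension of $t-t_0$ at a fixed frequency $k_0$. The low part, together with $t_0$, is bounded in $\|\cdot\|_{\beta+1}$. It therefore contributes $o(1)$. The high part $G$ satisfies $\|G\|_\beta^2\le Q$ and $\|G\|^2\le Qk_0^{-2\beta}$ on the torus.

Let $\mathcal J$ multiply the $k$th Fourier coefficient by $\langle k\rangle^\beta$. For any $\varepsilon>0$,

$$
|\langle k\rangle^\beta-\langle k'\rangle^\beta|\le\varepsilon\langle k'\rangle^\beta+C_\varepsilon|k-k'|^\beta .
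$$

Young's convolution inequality then gives

$$
\|\mathcal J(\chi_jG)-\chi_j\mathcal JG\|\le C(\varepsilon+C_\varepsilon k_0^{-\beta})\sqrt Q .
$$

The squared interior windows sum to at most one. Taking $\varepsilon$ small and then $k_0$ large proves (16). For a boundary window, extend $\chi_j$ smoothly to $\mathbb T$ with $|\chi_j|\le2$. The same argument bounds the corresponding sum by $C_0Q+o(1)$.

For an interior window, each coordinate of $U_B^\circ$ has variance exactly $v_j/n$. For a boundary window, the variance is at most $C_0v_j/n$, by (7). Define

$$
\mathfrak r_j=\sum_{B\text{ in window }j}\ \min_{0\le x\le1}\{(1-x)^2E_B+x^2\nu_B\}+\sum_{|k|>N^{1/D}}|\vartheta_{jk}|^2 .
$$

Each minimum is attained at $\ell_B$ and equals $\ell_B\nu_B$. Let $w_j$ be the supremum of $w$ on window $j$. The pointwise Cauchy–Schwarz inequality gives

$$
E\int w(t^\circ-t)^2\le\sum_{\rm interior}w_j\mathfrak r_j+C_0\sum_{\rm boundary}\mathfrak r_j .
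$$

To bound the minima, use $x=1$ on blocks that meet $\{|k|\le\log N\}$. These blocks cost $O(\log^DN/n)$. On the other blocks use $x=\{1-(k_B/\Omega_j)^\beta\}_+$, where $k_B=\min_{k\in B}\langle k\rangle$.

Let $n/N\to1-1/L$. For interior windows take $\Omega_j=\Omega_Nw_j^{1/(2\beta)}$. By (16), their weighted squared bias, including the omitted frequencies, is at most $\{Q+o(1)\}\Omega_N^{-2\beta}$. Since $k_B\ge|k|/(1+1/L)$ on $B$, a Riemann sum and (9) bound their weighted variance by

$$
\{1+C_0(\delta+1/L)+o(1)\}\,c_2H\Omega_N^D/N .
$$

For boundary windows take $\Omega_j=\Omega_NL^{1/(2\beta+D)}$. Their squared bias and variance are then at most $\{C_0L^{-2\beta/(2\beta+D)}+o(1)\}R_N$. Together with (10), this proves (14). Multiplying every $\nu_B$ by a factor $x\ge1$ multiplies $\mathfrak r_j$ by at most $x$, which gives (13).

In (15), the centered part has variance $O(1/n)$ by (7). The blocks meeting $\{|k|\le\log N\}$ have total squared bias $O(\log^DN/n)$. The remaining bias coefficients have norm $O(\sqrt{R_N})$. They are paired with the Fourier coefficients beyond $\log N$ of $\chi_jfd$, extended by zero. These functions range over a relatively compact subset of $L^2$, so their Fourier tails vanish uniformly. ∎

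**Lemma 4.** Let $t^\circ$ be computed from the observations used in the final $t$-step. There is an overwhelming event $\mathcal G$, determined by the first batch, such that $E(1_{\mathcal G}\|\hat t-t^\circ\|^2)=o(R_N)$.

*Proof.* Let $\mathcal G$ be the event that $|\tilde\gamma-\gamma|\le C\log^2N/\sqrt N$ and that all other first-batch estimates have uniform error at most $N^{-c}$. For small $c$ this event is overwhelming, by (8), Bernstein's inequality in each histogram cell, and Hölder continuity. Condition on a first batch in $\mathcal G$. Clipping cannot increase an error. It also ensures that $\sup|\tilde\xi/\tilde w-\xi/w|\le C/\log N$.

By (1) and (3),

$$
E(\tilde\xi\mid S)=(\tilde\kappa-\kappa)^\top d-(\tilde t-t)\sigma^2+O(|\tilde\gamma-\gamma|). \tag{17}
$$

Consider one $t$-step, conditionally on its inputs. The mean of $U_{iB}$ is $\vartheta_B^\dagger=\int t^\dagger e_B$, where $t^\dagger=\tilde t+fE(\tilde\xi\mid S)/\tilde w$. By (17),

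$$
\|t^\dagger-t\|\le C\big(N^{-c}\|\tilde t-t\|+|\tilde\kappa-\kappa|+\log^2N/\sqrt N\big). \tag{18}
$$

Fix a block and drop its subscript. Put $F(x)=x/(x+\tilde\nu)$ and $E^\dagger=|\vartheta^\dagger|^2$. By (7), $|U_i|^2\le C|B|$, and the covariance matrix $\Sigma$ of $U_i$ has bounded operator norm. Also $\tilde\nu\asymp|B|/n$. The variance formula for a U-statistic gives

$$
E(\hat E-E^\dagger)^2\le\frac{4\|\Sigma\|E^\dagger}{n}+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{C(E^\dagger+\tilde\nu)}n .
$$

Separating the diagonal terms gives $|\bar U|^2\le\hat E+C\tilde\nu$. Since

$$
F(x)-F(x')=\frac{\tilde\nu(x-x')}{(x+\tilde\nu)(x'+\tilde\nu)},
$$

we obtain the four bounds

$$
\begin{aligned}
E\,|\{F(\hat E)-F(E^\dagger)\}\bar U|^2&\le C/n,\\
E\,|\{F(E^\dagger)-F(E_B)\}\bar U|^2&\le C|\vartheta^\dagger-\vartheta|^2,\\
E\,|F(E_B)(\bar U-U^\circ)|^2&\le|\vartheta^\dagger-\vartheta|^2+C\ell\nu/\log^2N,\\
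E\,|\{F(E_B)-\ell\}U^\circ|^2&\le CN^{-2c}\ell\nu .
\end{aligned}
$$

The second uses $(E^\dagger-E_B)^2\le2|\vartheta^\dagger-\vartheta|^2(E^\dagger+E_B)$ and $E|\bar U|^2\le E^\dagger+C\tilde\nu$. The fourth uses $|F(E_B)-\ell|\le CN^{-c}\ell(1-\ell)$.

There are $O(\log N)$ blocks. Summing and using (13), the output $t^+$ of the step satisfies

$$
E\|t^+-t^\circ\|^2\le C\Big(\frac{\log N}n+\|t^\dagger-t\|^2+\frac{NR_N}{n\log^2N}\Big). \tag{19}
$$

By (3) and (17), the expression averaged in a $\kappa$-step has mean

$$
-E\Big(\frac{\tilde d\,d^\top}{\tilde\sigma^2}\Big)(\tilde\kappa-\kappa)
+E\Big\{(\tilde t-t)\Big(\frac{\tilde d\sigma^2}{\tilde\sigma^2}-d\Big)\Big\}+O(|\tilde\gamma-\gamma|).
$$

Let $x_i$ and $y_i$ be the root mean squares of $|\tilde\kappa-\kappa|$ and $\|\tilde t-t\|$ after $i$ rounds. The last display, (13), (18) and (19) give

$$
x_{i+1}\le CN^{-c}(x_i+y_i)+C\log^2N/\sqrt N,\qquad
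y_{i+1}\le C\big(N^{-c}y_i+x_{i+1}+\sqrt{R_N}\log N\big).
$$

After boundedly many rounds, $x_i+y_i\le C\sqrt{R_N}\log N$. From the next round on, $x_i=o(\sqrt{R_N})$. By (18), the final step therefore has $E\|t^\dagger-t\|^2=o(R_N)$. It also has $n\asymp N$, so (19) completes the proof. ∎

**Lemma 5.** Suppose Assumptions 1 and 2 hold. Take any sequence of laws in $\mathcal P_\delta$ whose densities converge uniformly to $p_0$. Then

$$
\hat\tau_K^{\rm GMM}-\tau-\mathbb P_N\psi=\mathbb P_N\rho(t_K-t)+\{\bar\lambda_K+o_P(1)\}K/N .
$$

Here $t_K$ is a nonrandom element of the span of $u_K$ with $\sup|t_K|\le C\sqrt K$. The number $\bar\lambda_K$ is an average of $\lambda$ with nonnegative weights.

*Proof.* Write $u=u_K$, $\mathsf A=E\rho^2uu^\top$, $\mathsf B=Eub^\top$ and $\mathsf r=Eu\rho(\Delta-\tau)$. Solve

$$
\mathsf Ax=\mathsf B\kappa_K-\mathsf r,\qquad\mathsf B^\top x=E\nabla_\gamma\Delta ,
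$$

and put $t_K=x^\top u$. This is the $L^2(w\,ds)$ projection of $(\kappa_K^\top d-r)/\sigma^2$ on the span of $u$. Assumption 2(i) gives $\mathsf B^\top\mathsf A^{-1}\mathsf B\to I_0$, $\kappa_K-\kappa\to0$ and $\|t_K-t\|\to0$. In particular, $|x|\le C$.

Second moments give $\|\mathbb P_Nuu^\top\|=O_P(1)$ and $\|\hat{\mathsf A}-\mathsf A\|=o_P(1)$. Hence $|\mathbb P_NuG|\le O_P(1)(\mathbb P_NG^2)^{1/2}$, simultaneously for all $G$. This controls each replacement of an estimated parameter below.

By minimization, $|\bar g(\hat\gamma_K)|=O_P(\sqrt{K/N})$. Approximating $m$ in the span of $u$ shows that $\hat\gamma_K$ is consistent. Taylor's formula then gives $|\hat\gamma_K-\gamma|=O_P(\sqrt{K/N})$.

Put $\hat{\mathsf B}=\mathbb P_Nu\,b(\hat\gamma_K)^\top$. Another second-moment bound gives $\hat{\mathsf B}-\hat{\mathsf A}\mathsf A^{-1}\mathsf B=O_P(\sqrt{K/N})$. The first-order condition $\hat{\mathsf B}^\top\hat{\mathsf A}^{-1}\bar g(\hat\gamma_K)=0$ thus implies $\mathsf B^\top\mathsf A^{-1}\bar g(\hat\gamma_K)=O_P(K/N)$. It follows that $\hat\gamma_K-\gamma=O_P(N^{-1/2})$.

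The first-order condition also gives

$$
\hat\tau_K^{\rm GMM}=\mathbb P_N\{\Delta(\hat\gamma_K)+t_K\rho(\hat\gamma_K)\}
+(\hat{\mathsf B}\kappa_K-\hat{\mathsf r}-\hat{\mathsf A}x)^\top\hat{\mathsf A}^{-1}\bar g(\hat\gamma_K).
$$

Because $E(t_Kb)=E\nabla_\gamma\Delta$, the first term is $\mathbb P_N(\Delta+t_K\rho)+O_P(1/N)$.

Let $q=\kappa_K^\top b-\rho(\Delta-\tau+t_K\rho)$, so that $E(uq)=0$ and $Eq^2\le C$. The second term is

$$
(\mathbb P_Nuq)^\top\mathsf A^{-1}\mathbb P_Nu\rho+o_P(K/N).
$$

The off-diagonal part of this double sum is centered, with variance $O(K/N^2)$. The diagonal part is $N^{-1}E(q\rho\,u^\top\mathsf A^{-1}u)+o_P(K/N)$. Finally, $\|E(q\rho\mid S)-\lambda\sigma^2\|\to0$, $u^\top\mathsf A^{-1}u\le CK$ and $E(\sigma^2u^\top\mathsf A^{-1}u)=K$. The claim follows with $\bar\lambda_K=E(\lambda\sigma^2u^\top\mathsf A^{-1}u)/K$. ∎

## Appendix C. Proofs of main results

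### C.1 Proof of Theorem 1

Clipping an estimator to the range of $\tau$ reduces its risk, so we may assume that it is bounded. Fix a small $\varepsilon>0$ and put $\Omega=\Omega_N$.

**The prior.** Choose a smooth $\chi$, compactly supported in $(0,1)^D$, with $0\le\chi\le1$ and $\int(1-\chi^2)\le\varepsilon$. For a large fixed $M$, fill each arm with a grid of cubes of side $M/\Omega$, leaving out a vanishing strip. On the cube with corner $s_j$, for $k\in\mathbb Z^D$, let

$$
\phi_{jk}(s)=(\Omega/M)^{D/2}\chi(x)\{\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)\},\qquad x=\Omega(s-s_j)/M .
$$

Use one index $i=(j,k)$, and put

$$
w_i=w_0(s_j),\qquad v_i=v_0(s_j),\qquad \ell_i=\ell(s_j,2\pi k/M).
$$

Keep only the indices with $\varepsilon\le\ell_i\le1-\varepsilon$. Each cube has boundedly many of them, and their total number is $n_*\asymp\Omega^D\asymp NR_N$. The trigonometric factors are orthonormal, so

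$$
\Big\|\sum_i x_i\phi_i\Big\|^2\le\sum_ix_i^2,\qquad\|\phi_i\|^2\ge1-2\varepsilon,\qquad
\sup|\phi_i|\le C\sqrt{n_*},\qquad\|\phi_i\|_{L^1}\le C/\sqrt{n_*}. \tag{20}
$$

Before rescaling, the Fourier transform of $\phi_{jk}$ is a combination of two translates, by $\pm2\pi k$, of the rapidly decreasing transform of $\chi$. For large $M$ and then large $N$, it follows that

$$
\|\phi_i\|_\beta^2\le(1+\varepsilon)\,\Omega^{2\beta}|2\pi k/M|^{2\beta}=(1+\varepsilon)\,\Omega^{2\beta}w_i(1-\ell_i)^2 .
$$

Take independent variables $X_i$ with a common smooth, symmetric, compactly supported density. Choose it to have variance at most $1-2\varepsilon$ and Fisher information at most $1+3\varepsilon$. A smoothly truncated normal density will do. Set

$$
\theta=\sum_i\theta_i\phi_i,\qquad\theta_i=\Big\{\frac{v_i\ell_i}{N(1-\ell_i)}\Big\}^{1/2}X_i .
$$

Let $\pi_i$ and $J_i$ be the density and Fisher information of $\theta_i$.

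Every realization satisfies $[\theta]_\Omega\le C\sqrt{n_*/N}\le C\Omega^{-\beta}$. By (9), (10) and Riemann approximation, $\mathbb E\|\theta\|_\beta^2\le(1-\varepsilon/2)Q$ for large $M$ and $N$. Interpolation between integer orders gives $\|\sum_ix_i\phi_i\|_\beta\le C\Omega^\beta|x|$. Hence $\|\theta\|_\beta$ is a convex function of $(X_i)$ with Lipschitz constant $C/\sqrt{n_*}$. Talagrand's inequality and Lemma 1(c) yield

$$
\Pr(P_{z,\theta}\notin\mathcal P_\delta)\le Ce^{-cn_*}.
$$

The regret is $O(N)$ everywhere. It therefore suffices to bound its prior mean from below.

**A test variable.** Let $\mathsf p$ be the joint density of the parameters and data, and write $\partial_i=\partial/\partial\theta_i$. With $\rho$ evaluated at $\gamma_{z,\theta}$, define

$$
G_i=N\mathbb P_N(\rho\phi_i),\qquad a_i=\frac{v_i\ell_i}N,\qquad
\mathsf T=\sum_ia_i\frac{\partial_i(G_i\mathsf p)}{\mathsf p},\qquad \mathsf R=\sum_ia_iw_i .
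$$

Each $G_i$ has mean zero given the parameters, and $\hat\tau$ does not depend on $\theta$. Integration by parts, Lemma 1(d) and (20) give

$$
\mathbb E\mathsf Z\mathsf T=\sum_ia_i\,\mathbb E\{G_i(\partial_i\tau+\mathbb P_N\partial_i\psi)\}
=\sum_ia_i\,\mathbb E(\rho\phi_i\,\partial_i\psi)\ge\{1-2\varepsilon-o(1)\}\mathsf R. \tag{21}
$$

To bound $\mathbb E\mathsf T^2$, let $\mathsf s_i=\partial_i\log p_{z,\theta}$. Write $\mathsf T=\mathsf T_0+\mathsf T_1+\mathsf T_2$, where

$$
\mathsf T_0=N\mathbb P_N\sum_ia_i\phi_i(\rho\,\mathsf s_i-b^\top\partial_i\gamma),\qquad
\mathsf T_1=\sum_ia_iG_i\frac{\pi_i'}{\pi_i},
$$

$$
\mathsf T_2=\sum_{n\ne n'}\sum_ia_i(\rho\phi_i)(O_n)\,\mathsf s_i(O_{n'}).
$$

Differentiating $E(\rho\phi_i)=0$ shows that the summands of $\mathsf T_0$ are centered. They are $O(n_*/N)$, so $\mathbb E\mathsf T_0^2=O(n_*^2/N)=o(n_*)$.

Given the parameters, define the matrices

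$$
\mathsf W=\big(E\rho^2\phi_i\phi_{i'}\big),\qquad \mathsf F=\big(E\,\mathsf s_i\mathsf s_{i'}\big),\qquad \mathsf X=\big(E\rho\phi_i\mathsf s_{i'}\big).
$$

We have $f_0E_0(\eta^2\mid S)=1/v_0$ and $E_0(\rho\eta\mid S)=0$. Lemma 1(d) and (20), applied cube by cube, therefore give

$$
\mathsf W\preceq\{1+o(1)\}\operatorname{diag}(w_i),\qquad
\mathsf F\preceq\{1+o(1)\}\operatorname{diag}(1/v_i),\qquad\|\mathsf X\|=o(1),
$$

uniformly in the parameters.

Conditionally, $\mathsf T_2$ is a degenerate U-statistic and is orthogonal to $\mathsf T_1$. With $a=\operatorname{diag}(a_i)$, its second moment is

$$
N(N-1)\{\operatorname{tr}(a\mathsf Wa\mathsf F)+\operatorname{tr}(a\mathsf Xa\mathsf X)\}.
$$

Since $N/v_i+J_i\le(1+3\varepsilon)/a_i$ and $N\mathsf R\asymp n_*$, we obtain

$$
\mathbb E\mathsf T^2\le\{1+o(1)\}N\sum_ia_i^2w_i(N/v_i+J_i)+o(n_*)\le\{1+3\varepsilon+o(1)\}N\mathsf R . \tag{22}
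$$

**Conclusion.** We have $N\mathsf Z^2\ge2\mathsf Z\mathsf T-\mathsf T^2/N$. Lemma 2, (21) and (22) thus give

$$
\mathbb E\operatorname{Reg}_N\ge\{1-7\varepsilon-o(1)\}\mathsf R .
$$

Now $N\Omega^{-D}\mathsf R$ is a Riemann sum for the integral (9) with exponent one, restricted to $\{\varepsilon\le\ell\le1-\varepsilon\}$. Let $N\to\infty$, then $M\to\infty$, and then $\varepsilon\downarrow0$. By (10), $\mathsf R/R_N$ tends to one. ∎

### C.2 Proof of Theorem 2

Fix $L$. On the exceptional event of Lemma 4, replace $\hat t_l$ by $t_l^\circ$. All resulting quantities are bounded by powers of $N$. Complements of overwhelming events therefore have a negligible effect on the risk. The final clipping can only reduce the risk, so we omit it.

Put

$$
g_l=\hat t_l-t,\qquad \zeta_l=\int g_l\,f d\,ds,\qquad g_l^*=g_l-\zeta_l^\top m_* .
$$

Since $E(m_*b^\top)$ is the identity,

$$
\int g_l^*\,f d\,ds=0 . \tag{23}
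$$

Lemmas 3 and 4 give $E\|g_l\|^2=O(R_N)$ and

$$
E\|g_l^*-(t_l^\circ-t)\|^2=o(R_N). \tag{24}
$$

Expand (6) in $\check\gamma_l-\gamma$. By (3) and (8),

$$
\mathbb P_l\{\Delta(\check\gamma_l)+t\rho(\check\gamma_l)\}=\tau+\mathbb P_l\psi+\mathsf Q_l+O(N^{-3/2}\log^3N).
$$

Here $\mathsf Q_l$ is a quadratic form, with bounded nonrandom coefficients, in the centered means $\mathbb P_lm_*\rho$ and $\mathbb P_l(\nabla_\gamma\Delta-tb)$. Likewise,

$$
\mathbb P_lg_l\rho(\check\gamma_l)=\mathbb P_lg_l^*\rho
+O\Big(\frac{\log N}{\sqrt N}|\mathbb P_lg_lb-\zeta_l|+\frac{\log^2N}N\big(|\zeta_l|+\mathbb P_l|g_l|\big)\Big).
$$

The function $g_l$ is independent of fold $l$. Hence

$$
\hat\tau_L-\tau=\mathbb P_N\psi+\mathsf Q+\mathsf M+\mathsf e,
$$

where

$$
\mathsf Q=\sum_l\frac{n_l}N\mathsf Q_l,\qquad
\mathsf M=\sum_l\frac{n_l}N\mathbb P_lg_l^*\rho,\qquad E\mathsf e^2\le \frac{CR_N\log^4N}{N^2}.
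$$

Third and fourth mixed moments of bounded centered sample means are $O(N^{-2})$. Thus $E(\mathsf Q\,\mathbb P_N\psi)$ and $E\mathsf Q^2$ are both $O(N^{-2})$. Also $E\mathsf M^2=O(R_N/N)$.

Moreover, $E(\mathsf M\,\mathbb P_N\psi)=0$ exactly. For an observation $i$ in fold $l$, the product $g_l^*(S_i)\rho_i\psi_{i'}$ has mean zero if $i'\ne i$, by (1). If $i'=i$, its mean given the training sample is $\kappa^\top\int g_l^*fd\,ds$, by (3). This vanishes by (23).

The Cauchy–Schwarz inequality handles the remaining products and gives

$$
\operatorname{Reg}_N(\hat\tau_L,P)\le N\,E\mathsf M^2+O\big(\log^2N\sqrt{R_N/N}\big)=N\,E\mathsf M^2+o(R_N).
$$

Let $\mathsf M^\circ$ be $\mathsf M$ with $t_l^\circ-t$ in place of $g_l^*$. Conditioning fold by fold and using (24) gives $N\,E(\mathsf M-\mathsf M^\circ)^2=o(R_N)$.

Each $t_l^\circ-t$ is a deterministic function plus a sum of terms $\xi_{i'}k_l(S_{i'},\cdot)$ over training observations, with a deterministic kernel $k_l$. Consider the covariance between the summands of $\mathsf M^\circ$ for two distinct observations $i$ and $i'$. By (1), a term can contribute only if it contains $\rho_i\xi_i\rho_{i'}\xi_{i'}$. Such a term also has mean zero, because $E(\rho\xi\mid S)=0$. Therefore

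$$
N\,E(\mathsf M^\circ)^2=\sum_l\frac{n_l}N\,E\int w(t_l^\circ-t)^2 ,
$$

and (14) proves the first assertion.

For fixed $L$, the error terms above are uniform when $(\alpha,\beta,Q)$ ranges over a compact set and finitely many features of $P_0$ are bounded. These features are its derivatives up to a fixed order, the total mass of $\mu$, the bound on $Y$, and the reciprocals of the positivity and identification constants in Assumption 1. Countably many increasing families of this kind cover all admissible $(P_0,\alpha,\beta,Q)$.

Choose increasing integers $N_L$ such that, for $N\ge N_L$, the relative error term for $\hat\tau_L$ is at most $1/L$ on the $L$th family. Set $L_N=L$ for $N_L\le N<N_{L+1}$. This gives the upper bound $1+C_0\delta$ on every family. Theorem 1 gives the matching lower bound. ∎

### C.3 Proof of Theorem 3

Clip the estimator to a fixed interval containing the range of $\tau$ in its interior. This reduces its risk and preserves Lemma 5.

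Let $\mathcal V$ be the span of the coordinates of $u_K$ and $d_0/\sigma_0^2$. Take $2\dim\mathcal V$ disjoint translates of a smooth bump of width $1/\Omega$, where $\Omega\asymp K^{1/D}$. Give them height $c\Omega^{-\beta}$. For small $c$, every signed sum $\theta$ satisfies

$$
[\theta]_\Omega=O(\Omega^{-\beta}),\qquad\|\theta\|_\beta^2\le Q/2,\qquad\|\theta\|\asymp K^{-\beta/D}.
$$

With independent random signs, the projection of $\theta$ on $\mathcal V$ has mean squared norm at most $\|\theta\|^2/2$. Fix signs for which $\operatorname{dist}(\theta,\mathcal V)\ge\|\theta\|/\sqrt2$.

For each $z$, at least one of $t_{z,0}\pm\theta$ has distance at least $\|\theta\|/\sqrt2$ from $\mathcal V$. After changing the sign of $\theta$ if necessary, the plus sign works on a set $\mathcal Z_N$ of $\pi_0$-probability at least $1/2$. By Lemma 1(c), all the laws $P_{z,\theta}$ eventually lie in $\mathcal P_\delta$. By Lemma 1(b),

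$$
\|t_K-t_{z,\theta}\|\ge cK^{-\beta/D}\qquad\text{for }z\in\mathcal Z_N .
$$

Take any sequence $z_N\in\mathcal Z_N$. Let $s_N^2=E\rho^2(t_K-t)^2$ under $P_{z_N,\theta}$, and put $\epsilon_N=\max(s_N,K/\sqrt N)$. Then

$$
\epsilon_N^2\ge c\max(K^{-2\beta/D},K^2/N)\ge cN^{-\beta/(\beta+D)} .
$$

Pass to a subsequence along which $s_N/\epsilon_N$, $K/(\sqrt N\epsilon_N)$ and $\bar\lambda_K$ converge. If the first limit is zero, then $\sqrt N\,\mathbb P_N\rho(t_K-t)/\epsilon_N$ tends to zero in probability. Otherwise it is asymptotically normal, because its summands are $O\{\sqrt K/(\sqrt N\epsilon_N)\}=o(1)$. Lemma 5 and Fatou's lemma give

$$
\liminf\ \epsilon_N^{-2}\,N\,E(\hat\tau_K^{\rm GMM}-\tau-\mathbb P_N\psi)^2\ge\min\big(1,\inf_s\lambda_0^2\big)>0 .
$$

The sequence $z_N$ was arbitrary, so this bound holds uniformly on $\mathcal Z_N$. Lemma 2 now yields

$$
\sup_{P\in\mathcal P_\delta}\operatorname{Reg}_N(\hat\tau_K^{\rm GMM},P)
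\ge\frac N2\,\mathbb E(\hat\tau_K^{\rm GMM}-\tau-\mathbb P_N\psi)^2-\frac{2J_0}N\ge cN^{-\beta/(\beta+D)} . \qquad ∎
$$
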